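# Nonlinear Stepsize Control Algorithms: A One-Step Proof of the Complexity Bounds for First- and Second-Order Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract** Grapiglia, Yuan and Yuan (J Optim Theory Appl 171:980–997, 2016) bounded the number of iterations that nonlinear stepsize control (NSC) algorithms need to reach approximate first- and second-order optimality. Their hypotheses include bounded model Hessians, a comparison between the criticality measures, and a lower bound on the objective values. Under the same hypotheses, we derive both theorems from one inequality: an explicit nonnegative function of the iterate and the stepsize parameter drops by a fixed amount at every iteration that fails the stopping test. The proof needs neither a preliminary lower bound on the stepsize parameter nor separate counts of successful and unsuccessful iterations. It also refines the second-order bound when the first-order tolerance is the smaller one.

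**Keywords** Worst-case complexity · Nonlinear stepsize control · Trust-region methods · Regularization methods · Potential functions

**Mathematics Subject Classification** 90C30 · 65K05 · 90C60

## 1 Introduction

This paper is about the iteration complexity of adaptive methods for smooth, possibly non-convex, minimization. The nonlinear stepsize control (NSC) framework of Toint [1] treats many of these methods at once, among them the classical trust-region method [2], the method of Fan and Yuan [3], and adaptive cubic regularization [4]. Grapiglia, Yuan and Yuan studied its complexity in [5] and again in [6]. The main result of [6], Theorem 3.1, is a first-order bound, which equals $O(\varepsilon^{-2})$ for the methods just named. Theorem 4.1 of [6] is its second-order counterpart.

The proofs in [6] follow a pattern familiar from [4,7], which has three stages. An induction bounds the stepsize parameter from below. A telescoping sum then counts the successful iterations. Finally, a product of update factors counts the unsuccessful ones. Curtis, Lubberts and Robinson [8] gave a concise version of these stages for particular trust-region methods, in which the parameter returns to a fixed interval after each accepted step. Curtis and Scheinberg [9], building on stochastic analyses such as [10], merged the last two stages by using a potential that decreases at every iteration. The decrease depends on the stepsize, so the first stage remains. Their trust-region method also has an additional acceptance test that NSC algorithms lack. Recently, Rieussec and Bastin [11,12] analyzed broad classes of radius updates, taking a lower bound on the radius as one of their structural conditions.

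Here we replace all three stages by a statement about a single iteration. The idea of using a potential comes from [9,10], and a logarithm of the stepsize already appears in a potential for strongly convex line search in [9, Sect. 4.4]. What we have not found elsewhere is the form of the potential. We divide the objective gap by the decrease guaranteed at the *current* stepsize, and we truncate this denominator and the logarithm at the same threshold, from opposite sides. The result is nonnegative by definition and drops by a constant, however small or large the stepsize is. This proves Theorems 3.1 and 4.1 of [6] under their original hypotheses and for all admissible parameters. No result from the literature is used in the proofs.

Section 2 states the framework and the hypotheses. Section 3 contains the one-step inequality and the first-order bound, Section 4 contains the second-order bound, and Section 5 concludes.

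## 2 Preliminaries on the NSC Framework

Let $f:\mathbb{R}^n\to\mathbb{R}$ be smooth, and consider the problem
$$\min_{x\in\mathbb{R}^n} f(x).$$
At iteration $k$, an NSC algorithm has a point $x_k$, a stepsize parameter $\delta_k>0$, a model $m_k$, an exact or approximate Hessian $H_k$, and a trial step $s_k$. We denote the predicted decrease by
$$p_k=m_k(x_k)-m_k(x_k+s_k).$$
Fix $\alpha\in(0,1]$ and $\beta\in[0,1]$. The following are the hypotheses of [6, Theorem 3.1]; our A4 is introduced there as A4′. All constants are independent of $k$, and we write $\chi_k=\chi(x_k)$, and likewise for $\omega,\phi,\psi$.

**A1** The function $\omega:\mathbb{R}^n\to[0,\infty)$ is continuous and bounded, and its zeros are stationary points of $f$.

**A2** The functions $\phi,\psi,\chi:\mathbb{R}^n\to[0,\infty)$ are continuous. If one of them vanishes at a point where $\omega>0$, that point is stationary.

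**A3** The function $\chi$ is bounded.

**A4** Put $\Delta_k=\delta_k^\alpha\chi_k^\beta$. There are $\kappa_s\ge1$ and $\kappa_\delta>0$ for which one of the following holds:

- (a) $\|s_k\|\le\kappa_s\Delta_k$ at every iteration;
- (b) $\beta>0$, and $\|s_k\|\le\kappa_s\Delta_k$ at every iteration with $\delta_k\le\kappa_\delta\chi_k^{(1-\beta)/\beta}$.

**A5** There is $\kappa_c\in(0,1)$ with $p_k\ge\kappa_c\psi_k\min\{\phi_k/(1+\|H_k\|),\,\Delta_k\}$.

**A6** We have $m_k(x_k)=f(x_k)$, and there is $\kappa_m>0$ with $f(x_k+s)-m_k(x_k+s)\le\kappa_m\|s\|^2$ for all $s$.

**A7** There is $\kappa_H>0$ with $\|H_k\|\le\kappa_H$.

**A8** We have $\min\{\phi_k,\psi_k\}\ge\chi_k$.

**Algorithm 1.** (First-order NSC algorithm [1,6])

**Step 0** Choose $x_1$, $H_1$, $\delta_1>0$, $0<\gamma_1<\gamma_2<\gamma_3<1<\gamma_4$ and $0<\eta_1\le\eta_2<1$. Let $k=1$.

**Step 1** Select $m_k$ and $s_k$ in accordance with A4–A6.

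**Step 2** With $\rho_k=(f(x_k)-f(x_k+s_k))/p_k$, take
$$x_{k+1}=\begin{cases}x_k+s_k,&\rho_k\ge\eta_1,\\ x_k,&\rho_k<\eta_1,\end{cases}\qquad
\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k],&\rho_k<\eta_1,\\ [\gamma_2\delta_k,\gamma_3\delta_k],&\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\gamma_4\delta_k],&\rho_k\ge\eta_2.\end{cases}\tag{1}$$

**Step 3** Form $H_{k+1}$, increase $k$ by one, and return to Step 1.

Criticality is measured by $F_k=\min\{\omega_k,\phi_k,\psi_k,\chi_k\}$. As in [6], let
$$g=\begin{cases}1-\beta,&\text{under A4(a)},\\ \max\{1-\beta,\ \alpha(1-\beta)/\beta\},&\text{under A4(b)}.\end{cases}$$
Since $g+\beta\ge1$, the exponent $\max\{2,1+g+\beta\}$ in [6, Theorem 3.1] equals $1+g+\beta$. Finally, put $c=\kappa_c/(1+\kappa_H)$.

## 3 Complexity Bounds for First-Order Optimality

All logarithms below are to the base $\gamma_4/\gamma_3>1$. We set $\sigma=\log(1/\gamma_3)>0$, so that $\log\gamma_4=1-\sigma$.

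Let $f_{\rm low}$ be a lower bound for $\{f(x_k)\}$. Given a threshold $\theta>0$ and a nondecreasing function $D:(0,\infty)\to(0,\infty)$, define
$$V_k=\frac{f(x_k)-f_{\rm low}}{\eta_2\,D(\min\{\delta_k,\theta\})}+\log\frac{\max\{\delta_k,\theta\}}{\theta}.\tag{2}$$
Both terms are nonnegative. The first measures how many more guaranteed decreases the objective can afford. The second measures how far $\delta_k$ lies above the threshold.

### 3.1 Worst-Case Complexity Analysis

The only lemma we need concerns one application of rule (1).

**Lemma 3.1** *Suppose that $\{f(x_k)\}$ is bounded below by $f_{\rm low}$, and that some iteration $k$ follows rule (1) and satisfies:*

- (i) $p_k\ge D(\delta_k)$;
- (ii) *if $\gamma_1\delta_k\le\theta$, then $\rho_k\ge\eta_2$.*

*Then $V_{k+1}\le V_k-\sigma$.*

*Proof* If $\rho_k<\eta_2$, then (ii) and (1) give $\theta<\gamma_1\delta_k\le\delta_{k+1}\le\gamma_3\delta_k$. Hence the second term of (2) drops by at least $\sigma$. The first term does not grow, because its denominator stays equal to $\eta_2D(\theta)$ and $f(x_{k+1})\le f(x_k)$.

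If $\rho_k\ge\eta_2$, then $\delta_k\le\delta_{k+1}\le\gamma_4\delta_k$, so the second term grows by at most $1-\sigma$. By (i), the numerator of the first term drops by at least $\eta_2D(\delta_k)$, which is at least the current denominator. The denominator does not decrease, so the first term drops by at least $1$. □

To obtain the main theorem of [6], it remains to choose $\theta$ and $D$.

**Theorem 3.1** *Assume A1–A8 and $f(x_k)\ge f_{\rm low}$ for all $k$, and let $0<\varepsilon<1$. Then Algorithm 1 reaches an iterate with $F_k\le\chi_k\le\varepsilon$ within $O(\varepsilon^{-(1+g+\beta)})$ iterations.*

*Proof* Take
$$D(\delta)=c\,\varepsilon\min\{\varepsilon,\delta^\alpha\varepsilon^\beta\},\qquad
\theta=\gamma_1(\kappa\varepsilon^g)^{1/\alpha},\qquad
\kappa=\min\left\{1,\ \delta_1^\alpha,\ \kappa_\delta^\alpha,\ \frac{(1-\eta_2)c}{\kappa_m\kappa_s^2}\right\},$$
and consider any iteration with $\chi_k>\varepsilon$. By A5, A7 and A8,
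$$p_k\ge c\chi_k\min\{\chi_k,\Delta_k\}\ge D(\delta_k),\tag{3}$$
which is (i).

To check (ii), let $\gamma_1\delta_k\le\theta$. Then $\delta_k^\alpha\le\kappa\varepsilon^g\le\kappa\chi_k^t$ for every $t\in[0,g]$. The choice $t=1-\beta$ gives $\Delta_k\le\kappa\chi_k\le\chi_k$. Under A4(b), the choice $t=\alpha(1-\beta)/\beta$ gives $\delta_k\le\kappa_\delta\chi_k^{(1-\beta)/\beta}$. Thus $\|s_k\|\le\kappa_s\Delta_k$ under either form of A4, and A6 and (3) yield
$$1-\rho_k=\frac{f(x_k+s_k)-m_k(x_k+s_k)}{p_k}\le\frac{\kappa_m\kappa_s^2\Delta_k^2}{c\chi_k\Delta_k}\le\frac{\kappa_m\kappa_s^2\kappa}{c}\le1-\eta_2.\tag{4}$$

Consequently, if $\chi_k>\varepsilon$ for $k=1,\dots,N$, Lemma 3.1 gives $0\le V_{N+1}\le V_1-N\sigma$. Since $\theta\le\delta_1$ and $D(\theta)=c\gamma_1^\alpha\kappa\,\varepsilon^{1+g+\beta}$, this reads
$$N\le\frac1\sigma\left[\frac{f(x_1)-f_{\rm low}}{\eta_2c\gamma_1^\alpha\kappa}\,\varepsilon^{-(1+g+\beta)}+\log\frac{\delta_1}{\theta}\right].$$
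The last term is $O(1+\log(1/\varepsilon))$, and the theorem follows. □

**Remark 3.1** Estimate (4) is the classical observation that a small radius forces $\rho_k\ge\eta_2$ [2, Theorem 6.4.2], and it is also used in [6]. The saving lies in what is done with it. In [6], it feeds two inductions (Lemmas 3.1 and 3.2), which are combined in Lemma 3.3 and followed by two counts. Here it is applied only to the current iteration. A lower bound on $\delta_k$ can be read off from the proof of our lemma, since $\min\{\delta_k,\theta\}$ does not decrease, but it is never needed as an input. Table 1 compares the arguments.

**Table 1** Structure of the first-order complexity proofs

| Analysis | Methods covered | Uses a lower bound on the stepsize parameter | Counts two kinds of iterations |
|---|---|---|---|
| [6] | Algorithm 1 under A1–A8 | Yes | Yes |
| [8, Sects. 2.2–2.3] | Trust region, $\alpha=\beta=1$, parameter reset after each accepted step | Yes | Yes |
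| [9, Sect. 4.1] | Classical trust region with an additional acceptance test | Yes | No |
| Theorem 3.1 above | Algorithm 1 under A1–A8 | No | No |

**Remark 3.2** The exponent $1+g+\beta$ equals $2$, except under A4(b) with $\beta<\alpha$. It cannot be lowered in any bound whose constant depends only on the algorithmic parameters, the constants in A1–A8, and $f(x_1)-f_{\rm low}$. Examples attaining essentially the exponent $2$ are well known for specific methods [13]. The following artificial example covers every $(\alpha,\beta)$.

For $0<\varepsilon\le1/2$ and $n=1$, let
$$f(x)=\tfrac12\varepsilon^2x^2,\qquad x_1=2/\varepsilon,\qquad \omega=1,\qquad \phi=\psi=\chi=\min\{1,|f'|\},$$
and use linear Taylor models with $H_k=0$. Take $s_k=-\min\{\chi_k,\Delta_k\}$, with one exception: under A4(b), take $s_k=-2x_k$ whenever $\delta_k>\chi_k^{(1-\beta)/\beta}$. The exceptional steps have $\rho_k=0$ and are rejected.

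The iterates therefore stay in $(0,2/\varepsilon]$, with $F_k=\chi_k=\varepsilon^2x_k\le2\varepsilon$ and $p_k=\chi_k|s_k|$. Conditions A1–A8 hold with $\kappa_s=\kappa_\delta=\kappa_m=\kappa_H=1$ and $\kappa_c=1/2$, and $f(x_1)-\inf f=2$. Each accepted step has length at most $\chi_k^{g+\beta}\le(2\varepsilon)^{g+\beta}$, while reaching $F_k\le\varepsilon$ requires moving a distance of at least $1/\varepsilon$. So at least $2^{-(g+\beta)}\varepsilon^{-(1+g+\beta)}$ iterations are needed.

## 4 Complexity Bounds for Second-Order Optimality

Now let $H_k$ be symmetric with least eigenvalue $\tau_k$. In this section,
$$\upsilon_k=\max\{\chi_k,-\tau_k\},\qquad \Delta_k=\delta_k^\alpha\upsilon_k^\beta.$$
The hypotheses of [6, Theorem 4.1] are as follows, with constants in the same ranges as before.

**C1–C3, C7, C8** These coincide with A1–A3, A7 and A8.

**C4** Every step satisfies $\|s_k\|\le\kappa_s\Delta_k$.

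**C5** We have $p_k\ge\kappa_c\max\big\{\psi_k\min\{\phi_k/(1+\|H_k\|),\Delta_k\},\ -\tau_k\Delta_k^2\big\}$.

**C6** We have $m_k(x_k)=f(x_k)$ and $f(x_k+s_k)-m_k(x_k+s_k)\le\kappa_m\min\{\|s_k\|^2,\|s_k\|^3\}$.

In C6 we require the error bound only at the trial step.

**Algorithm 2.** (Second-order NSC algorithm [6]) Run Algorithm 1 with C4–C6 in place of A4–A6 in Step 1.

### 4.1 Worst-Case Complexity Analysis

Rule (1) is unchanged, so Lemma 3.1 applies again.

**Theorem 4.1** *Assume C1–C8 and $f(x_k)\ge f_{\rm low}$ for all $k$. Let $0<\varepsilon_F,\varepsilon_H<1$ and $\varepsilon=\min\{\varepsilon_F,\varepsilon_H\}$. Then Algorithm 2 reaches an iterate with*
$$F_k\le\chi_k\le\varepsilon_F\quad\text{and}\quad\tau_k\ge-\varepsilon_H\tag{5}$$
*within*
$$O\left(\max\left\{\varepsilon^{-2},\ \varepsilon^{-2(1-\beta)}\varepsilon_H^{-(1+2\beta)}\right\}\right)\tag{6}$$
*iterations. In particular, $O(\max\{\varepsilon_F^{-3},\varepsilon_H^{-3}\})$ iterations suffice.*

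*Proof* Take
$$D(\delta)=c\min\{\varepsilon^2,\ \delta^\alpha\varepsilon^{1+\beta},\ \delta^{2\alpha}\varepsilon_H^{1+2\beta}\},\qquad
\theta=\gamma_1(\kappa\varepsilon^{1-\beta})^{1/\alpha},\qquad
\kappa=\min\left\{1,\ \delta_1^\alpha,\ \frac{(1-\eta_2)c}{\kappa_m\kappa_s^3}\right\},$$
and consider any iteration at which (5) fails. Then $\chi_k>\varepsilon_F$ or $-\tau_k>\varepsilon_H$, so $\upsilon_k>\varepsilon$. By C5, C7 and C8,
$$p_k\ge c\max\big\{\chi_k\min\{\chi_k,\Delta_k\},\ -\tau_k\Delta_k^2\big\}\ge D(\delta_k),\tag{7}$$
where the last inequality uses the first entry of the maximum if $\chi_k>\varepsilon_F$, and the second otherwise. This is (i).

To check (ii), let $\gamma_1\delta_k\le\theta$. Then $\delta_k^\alpha\le\kappa\upsilon_k^{1-\beta}$, so $\Delta_k\le\kappa\upsilon_k\le\upsilon_k$. Hence (7) gives $p_k\ge c\upsilon_k\Delta_k^q$, with $q=1$ if $\upsilon_k=\chi_k$ and $q=2$ otherwise. By C4 and C6,
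$$1-\rho_k\le\frac{\kappa_m\kappa_s^3\Delta_k^{q+1}}{c\upsilon_k\Delta_k^q}\le\frac{\kappa_m\kappa_s^3\kappa}{c}\le1-\eta_2.$$

If (5) fails for $k=1,\dots,N$, then Lemma 3.1 and $\theta\le\delta_1$ give
$$N\sigma\le V_1=\frac{f(x_1)-f_{\rm low}}{\eta_2D(\theta)}+\log\frac{\delta_1}{\theta}.$$
Here $D(\theta)\ge c(\gamma_1^\alpha\kappa)^2\min\{\varepsilon^2,\varepsilon^{2(1-\beta)}\varepsilon_H^{1+2\beta}\}$, and the logarithm is $O(1+\log(1/\varepsilon))$. This proves (6). Since $\varepsilon\le\varepsilon_H<1$, the maximum in (6) is at most $\varepsilon^{-3}$. □

**Remark 4.1** The last assertion of the theorem is the bound of [6, Theorem 4.1]. For $\beta=0$, (6) becomes $O(\max\{\varepsilon_F^{-2}\varepsilon_H^{-1},\varepsilon_H^{-3}\})$, the order known for the classical trust-region method [14] and for the update rules studied in [12]. For $\beta=1$, it becomes $O(\max\{\varepsilon_F^{-2},\varepsilon_H^{-3}\})$, the order obtained in [8] for a method that resets its parameter. Thus (6) interpolates between two known orders, and it holds for every instance of Algorithm 2 that satisfies the hypotheses.

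## 5 Conclusions

Under their original hypotheses, both complexity theorems of Grapiglia, Yuan and Yuan [6] follow from the inequality $V_{k+1}\le V_k-\sigma$ for the potential (2). Each theorem requires only two classical facts about one iteration: the predicted decrease is not too small, and a small stepsize parameter forces $\rho_k\ge\eta_2$. The inductive lower bounds on the stepsize parameter and the separate iteration counts are no longer needed. Conditions A1–A3 play no part in the argument, and the same choice of potential yields the refined second-order bound (6).
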